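# Batching for Variational Inference: How Many Rounds Does It Take to Fit the Scale?

Claude

*Autonomous unpublished manuscript*

## Abstract

Minibatching lets Black-Box Variational Inference (BBVI) spend its gradient evaluations in fewer sequential rounds. Labarrière, Molinari, Villa and Rosasco showed that, for elliptic location-scale families, about $\sqrt E$ rounds preserve the rate $1/\sqrt E$ in the number $E$ of evaluations. We determine, up to logarithmic factors, how few rounds suffice with large batches when the target is log-concave and symmetric about a known point, so that only the scale matrix is unknown. In dimension $d$, with condition number $Q$ and batches of size $N\ge\mathrm{poly}(d,Q)$, the answer is
$$\min\{\sqrt Q,\ (d/\log N)^{1/3}\}.$$
First, we construct targets on which every method with fewer rounds loses $\Omega(d)$ in the ELBO, whatever its estimator, preconditioner or batch schedule. Second, we give a matching method. Its number of rounds is nearly logarithmic in $Q$ and does not depend on the accuracy. Both results hold for every standardized elliptic family, including those with infinite kurtosis.

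## 1 Introduction

Variational Inference replaces a density proportional to $e^{-f}$ on $\mathbb R^d$ by the member of a tractable family that maximizes the Evidence Lower Bound (ELBO). For a location-scale family with base density $p$, this is the problem
$$\min_{\mu\in\mathbb R^d,\ \Sigma\in\mathcal S^d_{++}}\ \mathcal L(\mu,\Sigma):=\mathbb E_{z\sim p}[f(\mu+\Sigma z)]-\log|\Sigma|.\tag{P}$$
In Black-Box VI (BBVI), $f$ is accessible only through pointwise evaluations, and (P) is usually solved by stochastic gradient methods [10, 14]. Evaluations within a minibatch can run in parallel, but successive batches cannot. In Minibatch Projected SGD (MPSGD), each batch also costs a singular value decomposition.

Motivated by this cost, Labarrière, Molinari, Villa and Rosasco [15] analyzed MPSGD with preconditioning and dynamic batching. For convex smooth $f$, they obtain an error of order $E^{-1/2}$ from $E$ evaluations grouped in about $\sqrt{E/d}$ rounds. For strongly convex $f$ with condition number $Q$, momentum reaches accuracy $\varepsilon$ in $O(\sqrt Q\log(1/\varepsilon))$ rounds of large batches [11, 18].

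We ask how few rounds any method can use. To separate this question from the classical one of minimizing $f$ in parallel [3, 17], we take $f$ to be even. The mode and the optimal location are then known, and what remains is the part of the problem that is specific to VI: fitting $\Sigma$. Our contributions are as follows.

- We prove that $\Omega(\min\{\sqrt Q,(d/\log(2dN))^{1/3}\})$ rounds of $N$ queries are necessary, even to reach an ELBO gap below $d/300$. The bound applies to all randomized methods and all local oracles.
- We prove that $\tilde O((1+d/\log N)^{1/3})$ rounds suffice once $N$ exceeds a fixed polynomial in $d$ and $Q$. Strong convexity is not needed. The final error is $N^{-3/5}$, so the number of rounds stays bounded as the budget grows.
- Together with acceleration, these results give the trade-off between rounds and batch size, up to a factor $\log^2(2dQ)$, for batches ranging from polynomial to exponential size.

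To our knowledge, no lower bound valid for all polynomial batch sizes was known for this problem. Earlier work, and the ideas that we borrow from it, are discussed in Appendix A.

Section 2 fixes the setting. Section 3 states the lower bound (Theorem 1), the upper bound (Theorem 2) and their consequences. Section 4 isolates the optimization scheme behind the upper bound (Theorem 3). Section 5 discusses limitations. All proofs are in Appendices B and C.

**Notation.** $\mathcal S^d_{++}$ is the cone of symmetric positive definite matrices. We write $|B|$ for the absolute value of the determinant, $\|B\|_F$ for the Frobenius norm, $\sigma_{\max}(B)$ for the operator norm, and $\operatorname{sym}B=(B+B^T)/2$. The closed ball with center $x$ and radius $r$ is $\mathbb B(x,r)$, in the Frobenius norm for matrices. The letters $c,C$ denote positive universal constants that may change between lines.

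## 2 Background on BBVI with symmetric targets

### 2.1 Elliptic location-scale families

Throughout, the base density $p$ is rotation invariant and **standardized**, that is, $\mathbb E_{z\sim p}[zz^T]=I$. We assume neither log-concavity nor a finite fourth moment. For an invertible matrix $B$, set
$$\mathcal L(B):=\mathbb E_{z\sim p}[f(Bz)]-\log|B|.$$
By rotation invariance, $\mathcal L(B)=\mathcal L(0,(BB^T)^{1/2})$.

### 2.2 Properties of the ELBO for symmetric targets

If $f$ is convex and even, so is $\mu\mapsto\mathcal L(\mu,\Sigma)$. Hence $\mu=0$ is optimal for every $\Sigma$. We write $\mathcal L^*$ for the optimal value of (P).

**Definition 1.** Let $L>0$ and $Q\ge2$.

- $\mathcal C(L,Q)$ is the class of even, convex, $L$-smooth functions for which (P) has a minimizer $(0,\Sigma^*)$ with $\sigma_{\max}(\Sigma^*)^2\le Q/L$.
- $\mathcal C_{\rm sc}(L,Q)$ is the class of even, $L$-smooth, $(L/Q)$-strongly convex functions.

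Every even target covered by [15, Theorem 4] belongs to $\mathcal C(L,Q)$ for some $Q$. Let $\mathcal P_L$ be the projection used in [10, 15], which raises every eigenvalue smaller than $L^{-1/2}$ to $L^{-1/2}$.

**Proposition 1.** Let $f$ be even, convex and $L$-smooth.

1. **Geodesic convexity.** For invertible $B$, $A\in\mathcal S^d_{++}$ and $s\in[0,1]$,
$$\mathcal L(BA^s)\le(1-s)\mathcal L(B)+s\mathcal L(BA).$$
2. **Projection.** $\mathcal L(\mathcal P_L(\Sigma))\le\mathcal L(\Sigma)$, and every minimizer satisfies $\Sigma^*\succeq L^{-1/2}I$.
3. **Inclusion.** $\mathcal C_{\rm sc}(L,Q)\subset\mathcal C(L,Q)$.

The bound on $\Sigma^*$ in item 2 is due to Domke [9]. A short proof of all three items is in Appendix C.

### 2.3 Batched methods

**Definition 2.** For integers $K,N\ge1$, a **$(K,N)$-method** is a randomized procedure that works in $K$ rounds. In each round it chooses at most $N$ points of $\mathbb R^d$, using the answers from earlier rounds, and submits them to an oracle. It finally returns $(\hat\mu,\hat\Sigma)\in\mathbb R^d\times\mathcal S^d_{++}$. The method may depend on $p$, $L$ and $Q$, and computation between rounds is not counted.

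Our upper bounds use the oracle $x\mapsto(f(x),\nabla f(x))$. Our lower bound allows any **local** oracle, meaning one that gives the same answer at $x$ for two functions that agree near $x$. It therefore covers reparameterization and score estimators, natural gradients, and methods using Hessians where these exist. MPSGD with any preconditioner and batch sizes $N_k\le N$ is a $(K,N)$-method.

## 3 Round complexity of Black-Box Variational Inference

We begin with the lower bound. The main case is $h=1$.

**Theorem 1.** There is a universal constant $C_1$ with the following property. Let $1\le h\le K$, and suppose that
$$Q\ge C_1K^2e^{3h}\qquad\text{and}\qquad d\ge C_1\frac{K^3}{h^2}\log(2dN).$$
Then, for every $(K,N)$-method with a local oracle, there is $f\in\mathcal C_{\rm sc}(L,Q)$ such that, with probability at least $1-1/d$,
$$\mathcal L(\hat\mu,\hat\Sigma)-\mathcal L^*\ge\frac{dh}{300}.$$

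The proof is in Appendix B.1. The target is a smoothed version of
$$\frac12\|x\|^2+\frac W2\max_{i\le3K}\frac{\|P_ix\|^2}{\sigma_i^2},$$
where the $P_i$ project onto random orthogonal subspaces and the widths $\sigma_i$ increase slowly. A query has nearly equal norms on all subspaces that have not been discovered yet. Only the narrowest of these can attain the maximum, so a batch reveals at most one new subspace. A good scale matrix, however, must fit most of the widths.

The next result shows that the exponent $1/3$ is the right one.

**Theorem 2.** There is a universal constant $C_2$ such that, for every $N\ge(2dQ)^{C_2}$, there is a $(K,N)$-method with
$$K\le C\Big(1+\frac d{\log N}\Big)^{1/3}\log Q\ \log(2+d\log Q)$$
whose output satisfies, for every $f\in\mathcal C(L,Q)$ and with probability at least $1-1/N$,
$$\mathcal L(\hat\mu,\hat\Sigma)-\mathcal L^*\le N^{-3/5}.$$

The proof, in Appendix B.3, works in coordinates preconditioned by the current scale. After reweighting, one batch determines the objective on a Frobenius ball of radius $r\asymp\sqrt{\log N}$. An operator-norm ball of constant radius has Frobenius diameter $O(\sqrt d)$, and the scheme of Section 4 explores it in $O(1+(\sqrt d/r)^{2/3})$ batches. By geodesic convexity, this ball contains a point that removes a fraction of order $1/\log Q$ of the gap.

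**Corollary 1.** Let $N\ge(2dQ)^{C_2}$ and $N^{-3/5}\le\varepsilon<d/300$. Let $K^*$ be the least $K$ for which some $(K,N)$-method reaches a gap of at most $\varepsilon$, with probability at least $2/3$, on every $f\in\mathcal C_{\rm sc}(L,Q)$. Then
$$c\,\bar K\le K^*\le C\,\bar K\log^2(2dQ),\qquad\text{where}\quad\bar K:=\min\Big\{\sqrt Q,\ \Big(1+\frac d{\log N}\Big)^{1/3}\Big\}.$$

Up to logarithms, this has three consequences.

- **Moderate conditioning.** If $Q\le d^{2/3}$ and batches are polynomial, momentum is optimal. No adaptive preconditioner improves on $\sqrt Q$ rounds.
- **Poor conditioning.** If $Q\ge d^{2/3}$, the number of polynomial batches saturates at $d^{1/3}$.
- **Very large batches.** For $Q=d$ and fixed $\alpha\in(0,1/3)$, finishing in $d^\alpha$ rounds takes batches of size $\exp(\tilde\Theta(d^{1-3\alpha}))$.

We now compare with [15]. For even $f$, log-concave $p$ and the initialization $(0,L^{-1/2}I)$, the first bound of [15, Theorem 4] is $O(L\|\Sigma^*\|_F^2\sqrt{d/E})$ after $K\asymp(E/d)^{1/2}$ rounds.

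**Corollary 2.** Suppose that a method makes $E$ queries in $K$ rounds and has expected gap at most $C_0L\|\Sigma^*\|_F^2\sqrt{d/E}$ for every even, strongly convex, $L$-smooth $f$. Then
$$K\ge c\min\Big\{C_0^{-1/2}(E/d)^{1/4},\ \big(d/\log(2dE)\big)^{1/3}\Big\}.$$

A cap of this kind is unavoidable. For fixed $d$ and $Q$, Theorem 2 gives an error $O(E^{-3/5})$ with a number of rounds that remains bounded as $E\to\infty$. Both corollaries are proved in Appendix B.4.

**Remark 1.** Take $Q=d^2$, $N=\mathrm{poly}(d)$ and $h=\frac13\log d$ in Theorem 1. For large $d$, a number of rounds of order $(d\log d)^{1/3}$ still leaves a gap of $d\log d/900$. The initialization $L^{-1/2}I$ already has gap at most $\frac d2(1+2\log d)$, by (7) below. All these rounds therefore improve the worst-case guarantee by at most a constant factor. By contrast, one round of $d$ gradients identifies a centered Gaussian target exactly.

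**Remark 2.** In Theorem 2, evenness serves only to identify the location. For any convex $L$-smooth $f$ and fixed $\mu$, the same proof minimizes $\mathcal L(\mu,\cdot)$, under the same bound on the optimal scale. It suffices to apply it to $x\mapsto f(\mu+x)-f(\mu)-\langle\nabla f(\mu),x\rangle$.

## 4 Convergence of an accelerated scheme with local solves

In this section, $F$ is any continuous convex function on a compact convex set $\Theta$ of diameter at most $D$ in a Euclidean space.

**Definition 3.** An **$(r,\delta)$-solver** receives a closed convex set $\mathcal Y\subset\Theta$ and a point $y_0\in\mathcal Y$ such that $\mathcal Y\subset\mathbb B(y_0,r)$. It returns $y\in\mathcal Y$ and a number $\hat F(y)$ with
$$F(y)\le\min_{\mathcal Y}F+\delta,\qquad|\hat F(y)-F(y)|\le\delta.$$

Fix $\theta^0\in\Theta$ and $\Delta>0$, and let $\tau=\min\{1,(r/D)^{2/3}\}$. Start from $\theta=\zeta=\theta^0$, and obtain $\hat F(\theta)$ by one call on $\{\theta^0\}$. Each iteration has two steps.

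1. Call the solver on $\mathcal Y=(1-\tau)\theta+\tau\big(\Theta\cap\mathbb B(\zeta,r/\tau)\big)$, with $y_0=(1-\tau)\theta+\tau\zeta$. Write the answer as $y=(1-\tau)\theta+\tau u$.
2. If $\hat F(y)\le\hat F(\theta)-\tau\Delta/4$, replace $(\theta,\hat F(\theta))$ by $(y,\hat F(y))$ (a *descent step*). Otherwise, replace $\zeta$ by $u$ (a *null step*).

**Theorem 3.** Suppose that $\delta\le\tau^2\Delta/16$. After $\lceil4/\tau\rceil$ iterations, $F(\theta)\le F(\theta^0)$. If moreover $F(\theta^0)-\min_\Theta F\ge\Delta$, then $F(\theta)\le F(\theta^0)-\Delta/4$.

The exponent $2/3$ for optimization with a ball oracle is due to Carmon et al. [4]. We use this variant because it handles constraints and errors with a short proof, given in Appendix B.2.

## 5 Conclusion and Perspectives

For symmetric log-concave targets, polynomial batches reduce the number of rounds of BBVI to about $d^{1/3}$, or to $\sqrt Q$ under strong convexity if that is smaller, and no further. The obstruction comes from the scale matrix alone and is the same for all standardized elliptic families.

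These results have limitations. Theorem 2 assumes a known location and a known bound $Q$. Its batch size is a polynomial of large degree, and the method solves polynomially many convex projection problems between rounds. It therefore saves rounds of target evaluations, but not linear algebra. The constant $C_1$ is also large, and the two bounds differ by logarithmic factors.

It would be interesting to know whether $\tilde O(d^{1/3})$ rounds can be combined with a nearly optimal total number of evaluations.

## Appendix A. Related works

**Complexity of BBVI.** Convergence rates were established in [10, 14] and extended to preconditioned minibatches in [15]. The closest lower bound is due to Park, Jang and Chen [18]: Gaussian VI needs $Q^{1-o(1)}$ queries in total, in dimension $\Theta(\log^2Q)$. That bound does not constrain the number of rounds once a batch holds $Q$ queries. The same paper gives accelerated methods with $O(\sqrt Q\log(1/\varepsilon))$ iterations. For symmetric targets and polynomial batches, Corollary 1 shows that this dependence on $Q$ is optimal up to $Q\approx d^{2/3}$ and can be improved beyond that point.

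**Lower bounds on adaptivity.** Revealing one hidden object per round is the method of Nemirovski [17], developed in [3, 7]. Smoothing by infimal convolution is used in [7]. Those constructions hide the minimizer of $f$, whereas ours gives it away. Our use of many large blocks with slowly varying thresholds is closest in spirit to the partition matroids of Karp, Upfal and Wigderson [13], which also yield an exponent $1/3$. For log-concave sampling, [20] proves a nearly linear round bound at exponentially small error. With a known mode and fixed condition number, [8] proves an $\Omega(\log d)$ bound.

**Reusing a batch.** Importance weighting of old gradients in VI appears in [19]. Carmon et al. [5] reweight shifted Gaussians to implement the ball oracle of [4], and obtain parallel convex optimization with polynomial dependence on the accuracy, as in [3]. We transfer this idea from the location to the scale. We reweight only directions, so that any radial law is allowed. Repeated minimization over operator-norm trust regions is familiar from operator scaling [1].

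## Appendix B. Technical proofs

Facts F1–F4 are standard results, stated in Appendix C. Replacing $f$ by $f(\alpha\,\cdot)$ rescales $(\mu,\Sigma)$ and leaves ELBO gaps and $Q$ unchanged. We may therefore choose $L$ freely in each proof.

### B.1 Proof of Theorem 1

Take $L=Q$ and $C_1=2\cdot10^8$, and set
$$J=3K,\qquad n=\lfloor d/J\rfloor,\qquad\eta=10^{-3}h/K\le10^{-3}.$$
Since $h\le K$, we have $d\ge C_1K$. Thus
$$n\ge\frac d{6K},\qquad n\eta^2\ge24\log(2dN).\tag{1}$$

**The targets.** Fix a subspace $V_0$ of dimension $d-Jn$. Split $V_0^\perp$ into orthogonal subspaces $V_1,\dots,V_J$ of dimension $n$, using a Haar-distributed orthogonal map of $V_0^\perp$. Let $P_i$ be the projection onto $V_i$. Define
$$\sigma_i=e^{-(J-i)h/(2K)}\quad(1\le i\le J),\qquad W=\sum_{i=1}^J(1-\sigma_i^2)\in(0,J),\qquad M=\frac W{\eta\sigma_1^2}.$$
For $1\le k\le J$, let
$$\nu_k(x)=\max\Big\{1,\ \max_{1\le i\le k}\frac{\|P_ix\|}{\sigma_i}\Big\},\qquad g_k(x)=\min_y\Big\{\frac W2\nu_k(y)^2+\frac M2\|x-y\|^2\Big\},$$
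and $f_k=\frac12\|\cdot\|^2+g_k$. The target is $f=f_J$.

As a Moreau envelope of an even convex function, $g_k$ is even, convex and $M$-smooth. Since $1+M\le1+3000K^2e^{3h}\le Q$, every $f_k$ belongs to $\mathcal C_{\rm sc}(Q,Q)$.

Minimizing first over $\{y:\nu_k(y)\le\lambda\}$ gives
$$g_k(x)=\min_{\lambda\ge1}\Big\{\frac W2\lambda^2+\frac M2\sum_{i=1}^k\big(\|P_ix\|-\sigma_i\lambda\big)_+^2\Big\}.\tag{2}$$
At the minimizer $\lambda=\lambda_k(x)$, the derivative in $\lambda$ is nonnegative. For each $1\le i\le k$ this implies $W\lambda\ge M\sigma_i(\|P_ix\|-\sigma_i\lambda)$, and hence $\|P_ix\|/\sigma_i\le(1+\eta)\lambda$. Therefore
$$\lambda_k(x)\ge\frac{\nu_k(x)}{1+\eta},\qquad\frac{W\nu_k(x)^2}{2(1+\eta)^2}\le g_k(x)\le\frac{W\nu_k(x)^2}2.\tag{3}$$

**One subspace per round.** Call $x$ *$k$-balanced* if
$$\|P_ix\|^2\le\frac{1+\eta}{1-\eta}\|P_jx\|^2\qquad\text{for all }i,j>k.$$
We claim that $f=f_k$ near every $(k-1)$-balanced point $x$. Indeed, for $i>k$,
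$$\frac{\|P_ix\|}{\sigma_i}\le\sqrt{\frac{1+\eta}{1-\eta}}\ e^{-h/(2K)}\,\frac{\|P_kx\|}{\sigma_k}<\frac{\nu_k(x)}{1+\eta}.$$
The last step uses $\nu_k(x)>0$ and $(1+\eta)^{3/2}(1-\eta)^{-1/2}\le e^{3\eta}<e^{h/(2K)}$. By continuity, $\|P_ix'\|/\sigma_i<\nu_k(x')/(1+\eta)$ for all $x'$ near $x$. By (3), the terms with $i>k$ in formula (2) for $g_J(x')$ then vanish at $\lambda=\lambda_k(x')$. Thus $g_J(x')\le g_k(x')$. The reverse inequality always holds, which proves the claim.

Fix the random seed of the method. Consider a *reference run* in which the queries of round $k$ are answered using $f_k$. In this run, the queries of round $k$ depend only on $P_1,\dots,P_{k-1}$, and the output depends only on $P_1,\dots,P_K$.

Let $\mathcal G$ be the event that, in the reference run, every query of each round $k$ is $(k-1)$-balanced and every column of $\hat\Sigma$ is $K$-balanced. Given $P_1,\dots,P_k$, each $V_i$ with $i>k$ is a uniform $n$-dimensional subspace of $(V_0\oplus\dots\oplus V_k)^\perp$. Fact F1, a union bound and (1) give
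$$\mathbb P(\mathcal G^c)\le2J(KN+d)e^{-n\eta^2/8}\le4d^2N(2dN)^{-3}\le1/d.$$
On $\mathcal G$, locality of the oracle and induction on the rounds show that the true run equals the reference run. It remains to bound the gap of any $(\mu,\Sigma)$ for which the columns of $\Sigma$ are $K$-balanced.

**An upper bound on $\mathcal L^*$.** Let $\Sigma_\circ=P_0+\sum_{i=1}^J\sigma_iP_i$, so that $\|\Sigma_\circ\|_F^2=d-nW$. By (3),
$$\mathbb E f(\Sigma_\circ z)\le\frac{d-nW}2+\frac W2\Big(1+\mathbb E\max_{1\le i\le J}\|P_iz\|^2\Big).$$
The maximum is homogeneous of degree two in $z$. Since $p$ is rotation invariant and $\mathbb E\|z\|^2=d$, its expectation is the same as for a standard Gaussian vector. By Fact F2 and (1), the last bracket is at most
$$1+n+2\sqrt{n\log J}+2\log J\le(1+\eta)n.$$
Using $nW\le d$, we obtain
$$\mathcal L^*\le\frac d2-\log|\Sigma_\circ|+\frac{\eta d}2.\tag{4}$$

**A lower bound on $\mathcal L(\mu,\Sigma)$.** A maximum dominates a weighted average, so
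$$\|x\|^2+W\nu_J(x)^2\ge\|x\|^2+\sum_{i=1}^J(1-\sigma_i^2)\frac{\|P_ix\|^2}{\sigma_i^2}=\|\Sigma_\circ^{-1}x\|^2.$$
By (3), $f(x)\ge\frac12(1+\eta)^{-2}\|\Sigma_\circ^{-1}x\|^2$. Put $S=(1+\eta)^{-2}\Sigma_\circ^{-1}\Sigma^2\Sigma_\circ^{-1}$. Then
$$\mathcal L(\mu,\Sigma)\ge\tfrac12\operatorname{tr}S-\tfrac12\log|S|-\log|\Sigma_\circ|-\eta d.$$
Together with (4), this gives
$$\mathcal L(\mu,\Sigma)-\mathcal L^*\ge\tfrac12\big(\operatorname{tr}S-d-\log|S|\big)-\tfrac32\eta d.\tag{5}$$

The function $\psi(a)=a-1-\log a$ is convex and nonnegative. Apply Hadamard's inequality in an orthonormal basis adapted to the $V_i$, then Jensen's inequality within each block. This yields
$$\operatorname{tr}S-d-\log|S|\ge n\sum_{i=K+1}^{3K}\psi(a_i),\qquad a_i:=\frac{\operatorname{tr}(P_iS)}n=\frac{\|P_i\Sigma\|_F^2}{(1+\eta)^2n\sigma_i^2}.$$
Summing the balance inequalities over the columns of $\Sigma$, we find for $K<i\le2K$ that
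$$\frac{a_i}{a_{i+K}}\ge\frac{1-\eta}{1+\eta}\,e^h\ge e^{h/2}.$$
Now $\psi(a)+\psi(b)=2\psi(\frac{a+b}2)+2\log\frac{a+b}{2\sqrt{ab}}$. Consequently,
$$\psi(a_i)+\psi(a_{i+K})\ge2\log\cosh(h/4)\ge2h\log\cosh(1/4)\ge0.06\,h,$$
where the middle step uses convexity of $\log\cosh$ and $h\ge1$. By (1), (5) and $\eta\le10^{-3}h$,
$$\mathcal L(\mu,\Sigma)-\mathcal L^*\ge0.03\,nKh-0.0015\,dh\ge\frac{dh}{300}.$$

The output thus has this gap with probability at least $1-1/d$ over the seed and the subspaces. By Fubini's theorem, the same holds for some fixed choice of subspaces. ∎

### B.2 Proof of Theorem 3

A descent step lowers $F(\theta)$ by at least $\tau\Delta/4-2\delta\ge\tau\Delta/8$, and a null step leaves $\theta$ unchanged. This proves the first claim.

Let $\theta^*$ minimize $F$ on $\Theta$, and assume $F(\theta^0)-F(\theta^*)\ge\Delta$. Suppose that the total decrease is less than $\Delta/4$. Then there are fewer than $2/\tau$ descent steps, and $F(\theta)-F(\theta^*)>3\Delta/4$ throughout.

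Consider a null step, and let $\phi(v)=F((1-\tau)\theta+\tau v)$. The failed test and convexity give, respectively,
$$\phi(u)>F(\theta)-\tfrac38\tau\Delta,\qquad\phi(\theta^*)<F(\theta)-\tfrac34\tau\Delta.$$
Set $t=\tau/2$ and $u'=(1-t)u+t\theta^*\in\Theta$. Then
$$\phi(u')<\phi(u)-\tfrac3{16}\tau^2\Delta\le\phi(u)-\delta.$$
Since $u$ minimizes $\phi$ on $\Theta\cap\mathbb B(\zeta,r/\tau)$ up to $\delta$, the point $u'$ lies outside this ball. Therefore
$$\frac{r^2}{\tau^2}<\|u'-\zeta\|^2=(1-t)\|u-\zeta\|^2+t\|\theta^*-\zeta\|^2-t(1-t)\|u-\theta^*\|^2.$$
Use $\|u-\zeta\|\le r/\tau$ and divide by $t$. Since $\|u-\theta^*\|\le D$ and $r^2/\tau^2\ge\tau D^2$, we get
$$\|u-\theta^*\|^2\le\|\zeta-\theta^*\|^2-\frac{r^2}{\tau^2}+tD^2\le\|\zeta-\theta^*\|^2-\frac{\tau D^2}2.$$
The point $\zeta$ moves only in null steps, so there are at most $2/\tau$ of them. The total number of iterations is then less than $4/\tau$, a contradiction. ∎

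### B.3 Proof of Theorem 2

Take $L=1$. One preliminary round gives $f(0)$, which we subtract. Thus $f(0)=0$, $\nabla f(0)=0$ and $0\le f(x)\le\|x\|^2/2$. Set
$$r=\sqrt{\frac{\log N}{240}},\qquad\delta=N^{-3/10}.$$
We take $C_2$ large, so that in particular $r\ge1/10$.

The method maintains a scale with $I\preceq\Sigma\preceq\sqrt Q\,I$. By Proposition 1, $\Sigma^*$ satisfies the same bounds. For the current $\Sigma$, define
$$\Phi(A)=\mathcal L(\Sigma A),\qquad\Theta=\big\{A=A^T:\ 0.9I\preceq A\preceq1.1I,\ \ \sigma_{\max}(\Sigma A)\le\sqrt Q\big\}.$$
The set $\Theta$ is compact and convex, contains $I$, and has diameter at most $\sqrt d$. The map $A\mapsto\mathbb Ef(\Sigma Az)$ is convex and $Q$-smooth, because $\mathbb E\|\Sigma Uz\|^2\le Q\|U\|_F^2$ for every $U$. With the term $-\log|A|$ added, $\Phi$ is $\frac12$-strongly convex and $2Q$-smooth on $\{0.9I\preceq A\preceq1.1I\}$. Its oscillation on that set is at most $0.605\,dQ+d\log(11/9)\le dQ$.

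**Lemma 1.** Let $\mathcal Y\subset\Theta\cap\mathbb B(A_0,r)$ be closed and convex, with $A_0\in\mathcal Y$. One round of $N$ queries yields $\hat A\in\mathcal Y$ and a number $\hat\Phi$ such that, with probability at least $1-N^{-2}$,
$$\Phi(\hat A)\le\min_{\mathcal Y}\Phi+\delta^2,\qquad|\hat\Phi-\Phi(\hat A)|\le\delta.$$

*Proof.* **Radial weights.** Let $\rho$ have the law of $\|z\|$ reweighted by $\|z\|^2/d$, and let $\omega$ be independent and uniform on the unit sphere. Define
$$g_\rho(x)=d\rho^{-2}f(\rho\Sigma x).$$
This function is $dQ$-smooth, and it vanishes at $0$ together with its gradient. One query gives $g_\rho(x)$ and $\nabla g_\rho(x)$. Polar coordinates give $\mathbb Ef(\Sigma Az)=\mathbb Eg_\rho(A\omega)$. Hence the value and gradient of $A\mapsto\mathbb Ef(\Sigma Az)$ form the pair
$$\mathbb E\Big[\big(g_\rho(A\omega),\ \operatorname{sym}(\nabla g_\rho(A\omega)\omega^T)\big)\Big].\tag{6}$$
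The remaining part of $\Phi$, namely $-\log|\Sigma A|$, is explicit.

**Angular weights.** Let $\pi_A$ be the law of $A\omega/\|A\omega\|$. It is the law of the direction of a $\mathcal N(0,A^2)$ vector, and has density $|A|^{-1}\|A^{-1}v\|^{-d}$ with respect to the uniform distribution. For $A\in\mathcal Y$, put $w_A=d\pi_A/d\pi_{A_0}$.

Let $1+e_j$ be the eigenvalues of $A_0^{-1}A^2A_0^{-1}$. They lie in $[(9/11)^2,(11/9)^2]$, so $|e_j|\le1/2$. Moreover,
$$\sum_je_j^2=\|A_0^{-1}(A^2-A_0^2)A_0^{-1}\|_F^2\le(2.2/0.81)^2r^2\le8r^2.$$
The weight $w_A$ is the conditional expectation, given the direction, of the likelihood ratio of $\mathcal N(0,A^2)$ to $\mathcal N(0,A_0^2)$. By Jensen's inequality and a Gaussian integral,
$$\mathbb E_{\pi_{A_0}}[w_A^2]\le\prod_j(1-e_j^2)^{-1/2}\le e^{8r^2}=N^{1/30}.$$

**The batch.** Let $n=\lfloor N^{1/3}\rfloor$, and fix $n$ equally spaced points covering $[0.9,1.1]$. Draw $n^2$ independent *rays* $(\rho,v)$, with $v\sim\pi_{A_0}$ independent of $\rho$. For every ray and grid point $t$, query $g_\rho(tv)$ and $\nabla g_\rho(tv)$. This uses at most $N$ queries, all chosen in advance.

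For $A\in\mathcal Y$, set $t_A=1/\|A^{-1}v\|\in[0.9,1.1]$ and $\omega_A=t_AA^{-1}v$. Let $\bar t_A$ be the grid point nearest to $t_A$. From the answers we can compute
$$Z_A=w_A(v)\,\big(g_\rho(\bar t_Av),\ \operatorname{sym}(\nabla g_\rho(\bar t_Av)\omega_A^T)\big).$$
Under $v\sim\pi_A$, the vector $\omega_A$ is uniform and $A\omega_A=t_Av$. So $\mathbb EZ_A$ would equal (6) if $\bar t_A$ were replaced by $t_A$. The pair in brackets has norm at most $2dQ$ and is $2dQ$-Lipschitz in $\bar t_A$. Hence $Z_A$ has bias at most $2dQ/n$, and
$$\mathbb E\|Z_A\|^2\le4d^2Q^2N^{1/30}.$$

**Optimization with the stored answers.** Let $T=\lceil24Q\log N\rceil$, and form $T+1$ disjoint groups of $\lfloor n^2/(T+1)\rfloor$ rays. For $k=0,\dots,T$, estimate $(\Phi(A_k),\nabla\Phi(A_k))$ from group $k$, by applying median-of-means to each orthonormal coordinate of $Z_{A_k}$. Call the gradient estimate $G_k$. For $k<T$, let $A_{k+1}$ be the projection of $A_k-G_k/(4Q)$ onto $\mathcal Y$.

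Group $k$ is independent of $A_k$. Apply Fact F3 with failure probability $N^{-4}$ for each coordinate and step. With probability at least $1-N^{-2}$, every estimated pair has error at most
$$\frac{2dQ}n+\frac{C\,dQ\,N^{1/60}\sqrt{T\log N}}n\le C\,dQ^{3/2}(\log N)N^{-19/60}\le\xi:=\frac\delta3.$$
The last inequality holds for all $N\ge(2dQ)^{C_2}$ if $C_2$ is large enough.

On this event, smoothness, Young's inequality and the definition of $A_{k+1}$ give, for every $U\in\mathcal Y$,
$$\begin{aligned}\Phi(A_{k+1})&\le\Phi(A_k)+\langle G_k,A_{k+1}-A_k\rangle+2Q\|A_{k+1}-A_k\|_F^2+\frac{\xi^2}{4Q}\\&\le\Phi(A_k)+\langle\nabla\Phi(A_k),U-A_k\rangle+3Q\|U-A_k\|_F^2+\frac{\xi^2}{2Q}.\end{aligned}$$
Choose $U=A_k+(A_{\mathcal Y}-A_k)/(12Q)$, where $A_{\mathcal Y}$ minimizes $\Phi$ on $\mathcal Y$. Strong convexity cancels the quadratic term, leaving
$$\Phi(A_{k+1})-\Phi(A_{\mathcal Y})\le\Big(1-\frac1{12Q}\Big)\big(\Phi(A_k)-\Phi(A_{\mathcal Y})\big)+\frac{\xi^2}{2Q}.$$
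Thus $\Phi(A_T)-\Phi(A_{\mathcal Y})\le dQN^{-2}+6\xi^2\le\delta^2$. We return $A_T$ and its estimated value. ∎

We now describe the method, and analyze it on the event that every call to Lemma 1 succeeds. Each call is then an $(r,\delta)$-solver for $\Phi$.

**One epoch.** Let $s=1/(6\log Q)<1$ and $A_*=(\Sigma^{-1}(\Sigma^*)^2\Sigma^{-1})^{1/2}$. Then $\Sigma A_*^2\Sigma=(\Sigma^*)^2$, so $\Phi(A_*)=\mathcal L^*$. The eigenvalues of $A_*$ lie in $[Q^{-1/2},Q^{1/2}]$, so those of $A_*^s$ lie in $[e^{-1/12},e^{1/12}]\subset[0.9,1.1]$. Since $a^s\le1-s+sa$ for $a>0$, we also have
$$\Sigma A_*^{2s}\Sigma\preceq(1-s)\Sigma^2+s(\Sigma^*)^2\preceq QI.$$
Hence $A_*^s\in\Theta$, and Proposition 1 gives
$$\Phi(I)-\min_\Theta\Phi\ge s\big(\mathcal L(\Sigma)-\mathcal L^*\big).$$

An *epoch at level* $\Gamma\ge1/800$ runs the scheme of Section 4 on $\Phi$, starting from $I$, with $D=\sqrt d$ and $\Delta=s\Gamma$. With the resulting matrix $A$, it updates
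$$\Sigma\leftarrow\mathcal P_1\big((\Sigma A^2\Sigma)^{1/2}\big).$$
This preserves $I\preceq\Sigma\preceq\sqrt Q\,I$. The hypothesis $\delta\le\tau^2\Delta/16$ holds for large $C_2$, since $\tau\ge(100d)^{-1/3}$ and $\Delta\ge1/(4800\log Q)$.

By Theorem 3 and Proposition 1, an epoch never increases $\mathcal L$, and it decreases $\mathcal L$ by at least $s\Gamma/4$ if the gap is at least $\Gamma$. It uses $1+\lceil4/\tau\rceil\le C(1+d/\log N)^{1/3}$ rounds.

**Reaching a constant gap.** Start from $\Sigma=I$. Since $0\le f\le\|\cdot\|^2/2$,
$$\mathcal L(I)-\mathcal L^*\le\Gamma_0:=\frac d2(1+\log Q).\tag{7}$$
If the gap is at most $2\Gamma$, then $\lceil4/s\rceil$ epochs at level $\Gamma$ bring it to at most $\Gamma$. We do this for $\Gamma=\Gamma_0/2,\Gamma_0/4,\dots$, and stop after the first level with $\Gamma\le1/400$. This takes at most $C\log Q\,\log(2+d\log Q)$ epochs.

**The last round.** We claim that now $\|A_*-I\|_F\le1/10$. Otherwise, let $A'$ be the point of the segment $[I,A_*]$ at distance $1/10$ from $I$. The strictly convex function $\Phi$ decreases along this segment, so its derivative at $A'$ in the direction $I-A'$ is nonnegative. Strong convexity on $[I,A']$ then gives
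$$\Phi(I)\ge\Phi(A')+\frac1{400}>\mathcal L^*+\frac1{400},$$
a contradiction.

Thus $A_*\in\mathcal Y:=\Theta\cap\mathbb B(I,1/10)$. One more call to Lemma 1 gives $\hat A$ with $\Phi(\hat A)\le\mathcal L^*+N^{-3/5}$. We output $\hat\mu=0$ and $\hat\Sigma=(\Sigma\hat A^2\Sigma)^{1/2}$.

The number $K$ of rounds is deterministic and satisfies the stated bound. For large $C_2$ it is at most $N$. The probability that some call fails is therefore at most $KN^{-2}\le1/N$. ∎

### B.4 Proofs of Corollaries 1 and 2

**Corollary 1.** A successful method must violate one of the two conditions of Theorem 1 with $h=1$. Since $N\ge2d$, this means
$$K^2>\frac Q{C_1e^3}\qquad\text{or}\qquad K^3>\frac d{2C_1\log N}.$$
Together with $K\ge1$, this gives the lower bound.

By Theorem 2, it remains to find a method with $C\sqrt Q\log(2dQ)$ rounds. Take $L=1$. On $\{I\preceq\Sigma\preceq\sqrt Q\,I\}$, the function $\mathcal L$ is $2$-smooth and $(1/Q)$-strongly convex. With $\rho,\omega$ as in Lemma 1,
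$$d\rho^{-1}\operatorname{sym}\big(\nabla f(\rho\Sigma\omega)\omega^T\big)-\Sigma^{-1}$$
is an unbiased gradient estimate whose random part has norm at most $d\sqrt Q$. An average of $N$ copies has variance at most $d^2Q/N$.

By Fact F4 and (7), $C\sqrt Q\log(2dQ)$ rounds give an expected gap of at most $1/4000$. The gap is then at most $1/400$ with probability at least $0.9$. The last round of Appendix B.3 reduces it to $N^{-3/5}$, except with probability $N^{-2}$. ∎

**Corollary 2.** If $d<C_1K^3\log(2dE)$, the claim holds. Otherwise, apply Theorem 1 with $h=1$, $N=E$ and $Q=C_1e^3K^2$. The expected gap is at least $d/600$, while $L\|\Sigma^*\|_F^2\le dQ$ by Proposition 1. Hence $1/600\le C_0C_1e^3K^2\sqrt{d/E}$, which gives the claim. ∎

## Appendix C. Auxiliary results

*Proof of Proposition 1.* For an invertible $B$ and an orthogonal $U$, define
$$\Psi(a)=\mathbb Ef\big(BU\operatorname{diag}(a)U^Tz\big),\qquad a\in\mathbb R^d.$$
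This function is convex. It is even in each coordinate, because $p$ is invariant under reflections. It is therefore nondecreasing in each $a_i\ge0$.

For item 1, write $A=U\operatorname{diag}(a)U^T$. Since $a_i^s\le1-s+sa_i$,
$$\Psi(a_1^s,\dots,a_d^s)\le\Psi\big((1-s)\mathbf 1+sa\big)\le(1-s)\Psi(\mathbf 1)+s\Psi(a).$$
The term $\log|BA^s|$ is affine in $s$, so the claim follows.

For items 2 and 3, take $B=I$ and let $m\ge0$ be a strong convexity constant of $f$. Since $p$ is standardized, $\Psi$ is $L$-smooth and $m$-strongly convex. Evenness in $a_i$ gives $\partial_i\Psi=0$ at $a_i=0$. For $a\in(0,\infty)^d$, it follows that
$$ma_i-\frac1{a_i}\le\frac\partial{\partial a_i}\mathcal L\big(U\operatorname{diag}(a)U^T\big)\le La_i-\frac1{a_i}.$$
The derivative is negative when $a_i<L^{-1/2}$, which proves item 2. If $m=L/Q$, a minimizer exists because $f$ grows quadratically [15, Theorem 1]. The derivative is positive when $a_i>m^{-1/2}$, which proves item 3. ∎

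We used the following published results.

**F1** [6]. Let $P$ project onto a uniform $n$-dimensional subspace of $\mathbb R^{n'}$. For fixed $x$ and $0<\eta\le1/2$, with probability at least $1-2e^{-n\eta^2/8}$,
$$(1-\eta)\frac n{n'}\|x\|^2\le\|Px\|^2\le(1+\eta)\frac n{n'}\|x\|^2.$$

**F2** [2, Section 2.5]. If $X_1,\dots,X_J$ are $\chi^2_n$ variables, then $\mathbb E\max_iX_i\le n+2\sqrt{n\log J}+2\log J$.

**F3** [16, Theorem 2]. Let $\beta\in(0,1/2]$. From $\ell\ge C\log(1/\beta)$ independent copies of a real variable with variance $\sigma^2$, median-of-means estimates the mean within $C\sigma\sqrt{\log(1/\beta)/\ell}$, with probability at least $1-\beta$.

**F4** [11]. Let $F$ be $m$-strongly convex and $\beta$-smooth on a closed convex set. Suppose that unbiased gradient estimates with variance at most $\sigma^2$ are available on that set, and that the initial gap is at most a known $\Gamma_0$. The multistage accelerated stochastic approximation method reaches an expected gap of at most $\varepsilon$ after
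$$C\Big(\sqrt{\beta/m}\,\log(2+\Gamma_0/\varepsilon)+\frac{\sigma^2}{m\varepsilon}\Big)$$
iterations, each using one estimate at a feasible point.
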